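\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\numberwithin{equation}{section}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{\hat{\sigma}}

\begin{document}

\title{Sharp Iteration Complexity of Additional Sampling for Weighted Sum Problems with Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The additional sampling method AS-BOX for minimizing a weighted sum of $N$ smooth, possibly nonconvex functions over a box is analyzed. Its known complexity bound contains a term exponential in $N$ and rests on two hypotheses about the run of the method. We remove both hypotheses without changing the method. If the component gradients stay within $\sigma$ of the full gradient, as they do on every bounded box, a $\nu$-stationary point is reached in $\mathcal{O}(M+(\Delta+1+\sigma^2H)\nu^{-2})$ expected iterations. Here $\Delta$ is the initial optimality gap, $M<N$ bounds the number of sample size increases, and $H\le 1+\ln N$ bounds the sum of reciprocals of the distinct mini-batch sizes. The bound does not depend on the weights, the dimension or the size of the additional sample. For additional samples of size one we prove a matching lower bound for every growth schedule. We also give a high-probability bound that allows $\sigma=\infty$, and show that continuous differentiability alone makes all accumulation points almost surely stationary.
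\end{abstract}

\textbf{Key words:} Additional Sampling, Projected Gradient Methods, Adaptive Sample Size, Nonmonotone Line Search, Worst-Case Complexity, Lower Bounds.

\textbf{MSC Classification:} 90C15, 90C26, 90C60, 65K05

\section{Introduction}\label{sec1}

The problem studied in this paper is
\begin{equation}\label{problem}
\min_{x\in S} f(x):=\sum_{i=1}^N w_if_i(x),\qquad S=\{x\in\mathbb{R}^n \mid l\le x\le u\}\ne\emptyset,
\end{equation}
where the bounds may be infinite, the functions $f_i:\mathbb{R}^n\to\mathbb{R}$ are continuously differentiable, and the weights are positive and sum to one. With $\pi_S$ the projection onto $S$, stationarity and iteration complexity are measured by
$$d(x):=\pi_S(x-\nabla f(x))-x,\qquad T_\nu:=\inf\{k\mid \|d(x_k)\|<\nu\}.$$

When $N$ is large, steps are usually computed from mini-batches, and one has to decide when the mini-batch should grow. Additional sampling methods test each candidate point on a second, independent sample and enlarge the mini-batch only if the test fails. They have been developed for unconstrained problems \cite{LSOS,TR,lsnmbb}, for regularized problems \cite{proxsam} and for equality constraints \cite{ipas,aspen}. The version for \eqref{problem} is AS-BOX, due to Kreji\'c, Krklec Jerinki\'c, Ostoji\'c and Vu\v{c}i\'cevi\'c \cite{asbox}. It uses the nonmonotone line search of \cite{li}, whose tolerances sum to at most $\bar\varepsilon$.

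The analysis in \cite{asbox}, which builds on \cite{lsnmbb,ipas}, assumes that the $f_i$ have Lipschitz gradients and a lower bound $f_{low}$. It adds two hypotheses about the run (Assumptions A2 and A3 there):
\begin{itemize}
\item[(H1)] $\E|f(x_{\tilde k})|<\infty$, where $\tilde k$ is the random iteration from which a descent inequality for $f$ holds;
\item[(H2)] in every iteration, at least one $f_i$ would fail the test.
\end{itemize}
Under (H1), accumulation points are almost surely stationary \cite[Theorem 4.2]{asbox}. Under (H1) and (H2), \cite[Theorem 4.3]{asbox} gives
\begin{equation}\label{old}
\E(T_\nu)\le\left\lceil\frac{N-1}{w_{min}^{N-1}}\right\rceil+\left\lceil\frac{C_b^{FS}-f_{low}+\bar\varepsilon}{\bar c\,\nu^2}\right\rceil,
\end{equation}
where $w_{min}=\min_iw_i\le 1/N$, $\bar c$ is a constant, and $C_b^{FS}$ is an assumed bound on the expectation of $|f|$ when the full sample is reached. For additional samples of size one and at most $M$ increases, the first term improves to $\lceil M/w_{min}\rceil\ge MN$ \cite[Remark 1]{asbox}. We know of no better bound for this method. Hypothesis (H2) forces the method to reach the full sample, so \eqref{old} does not cover runs that keep a mini-batch. It also leaves open how much the objective can grow before the full sample is reached.

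Line searches on sampled functions have also been analyzed without additional sampling. The closest result is due to Wang, Shanbhag and Xie \cite{slam1,slam2}. Under a variance bound $\sigma^2$, they show that a step computed from $N_k$ samples gives sufficient decrease in expectation up to an error of order $\sigma^2/N_k$ \cite[Lemma 3]{slam2}. This error is paid in every iteration, and $\mathcal{O}(\nu^{-2})$ iterations are obtained by prescribing $N_k$ of order $\nu^{-2}$. Such an estimate is not enough for AS-BOX, whose sample size may stay small forever.

Our main observation is that in AS-BOX this error is \emph{multiplied by the probability that the sample size increases} (Theorem \ref{key}). In expectation it is therefore paid once per sample size, however long that size is used. Let $\sigma$ now bound $\|\nabla f_i-\nabla f\|$ on $S$, and let $H$ bound the sum of reciprocals of the distinct mini-batch sizes. Without (H1) or (H2), we obtain
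\begin{equation}\label{new}
\E(T_\nu)\le M+\mathcal{O}\left(\frac{f(x_0)-\inf_Sf+\bar\varepsilon+\sigma^2H}{\nu^2}\right)
\end{equation}
(Theorem \ref{main}). The hidden constant depends only on the Lipschitz constant and on the parameters of the method. One can always take $M=N-1$ and $H=1+\ln N$, and doubling the sample size gives $M=\lceil\log_2N\rceil$ and $H=2$. Theorem \ref{lower} shows that \eqref{new} is sharp for every growth schedule. In particular, the factor $\ln N$ is unavoidable if the sample size grows by one at a time. For unbounded boxes with $\sigma=\infty$ we prove a high-probability bound of order $\nu^{-2}$ (Theorem \ref{whp}). Finally, almost sure stationarity needs none of the assumptions above (Theorem \ref{as}).

All bounds count iterations of AS-BOX. We do not claim to improve the $\mathcal{O}(N+\sqrt N\nu^{-2})$ gradient evaluations of variance reduced methods such as \cite{sarah}.

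{\bf Paper organization.} Section \ref{sec2} collects facts about projections and sample averages. Section \ref{sec3} recalls the method and proves the upper bounds. The lower bound is proved in Section \ref{sec4}, and conclusions are drawn in Section \ref{sec5}.

{\bf Notation.} The norm is Euclidean. For an index set $J$, the vector $y_J$ agrees with $y$ on $J$ and is zero elsewhere. We write $t_\pm=\max\{\pm t,0\}$. The indicator and the complement of an event $G$ are $\one_G$ and $G^c$, and ``a.s.'' means almost surely.

\section{Preliminaries}\label{sec2}

Fix $x\in S$ and put $P(y):=\pi_S(x-y)-x$. Thus $P_j(y)$ is the projection of $-y_j$ onto the interval $[l_j-x_j,u_j-x_j]$, which contains zero. The following properties are standard; see, e.g., \cite{bertsekas,birgin}.

\begin{lemma}\label{proj}
For all $y,y'\in\mathbb{R}^n$ and all $j$:
\begin{itemize}
\item[a)] $y_jP_j(y)\le-P_j(y)^2$ and $|P_j(y)-P_j(y')|\le|y_j-y_j'|$;
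\item[b)] $(y+P(y))^T(P(y')-P(y))\ge0$.
\end{itemize}
Moreover, $d$ is continuous, and $d(x)=0$ exactly when $x$ is stationary for \eqref{problem}.
\end{lemma}

The \emph{pattern} $I(y)\in\{1,2,3\}^n$ records whether $x_j-y_j$ lies below, inside or above $[l_j,u_j]$. If $I_j(y)=2$, coordinate $j$ is called \emph{free} and $P_j(y)=-y_j$. Otherwise the pattern determines both $P_j(y)$ and the sign of $y_j$:
\begin{equation}\label{pattern}
\begin{aligned}
I_j(y)=1\ &\Rightarrow\ P_j(y)=l_j-x_j,\quad y_j>0,\\
I_j(y)=3\ &\Rightarrow\ P_j(y)=u_j-x_j,\quad y_j<0.
\end{aligned}
\end{equation}

A \emph{sample} of size $b$ is a list $\N$ of $b$ independent indices, each equal to $i$ with probability $w_i$. The average of the corresponding functions is denoted by $f_\N$. The next lemma shows that an exceptional event affects a sample average only in proportion to its probability. It is an application of the classical fourth moment method.

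\begin{lemma}\label{mean}
Let $X$ be the average of $D$ independent, identically distributed, centered random vectors of norm at most $\lambda\sqrt D$. Let $G$ be any event with $\Pb(G^c)\le r$. Then
\begin{itemize}
\item[a)] $\E\|X\|^4\le3\lambda^2\E\|X\|^2$ and $\E\|X\|^2\le2\E(\|X\|^2\one_G)+3\lambda^2r$.
\end{itemize}
If $X$ is scalar and $X\le U-U'$ on $G$ for random variables $U,U'\ge0$, then
\begin{itemize}
\item[b)] $\E(U'\one_G)\le3\E(U\one_G)+3\lambda r$;
\item[c)] $\E X^2\le7\lambda\E(U\one_G)+9\lambda^2r$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $m_j=\E\|X\|^j$, and let $v=Dm_2\le\lambda^2D$ be the second moment of one summand. Expanding the fourth power gives
$$D^4m_4\le\lambda^2D^2v+3D(D-1)v^2\le3\lambda^2D^3v,$$
so $m_4\le3\lambda^2m_2$. Hence $\E(\|X\|^2\one_{G^c})\le\sqrt{3\lambda^2m_2r}\le(m_2+3\lambda^2r)/2$, which proves a).

By H\"older's inequality $m_2^3\le m_1^2m_4$. Therefore $m_2\le\sqrt3\lambda m_1$ and $m_4\le(\sqrt3\lambda)^3m_1$, and
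$$\E(|X|\one_{G^c})\le m_4^{1/4}r^{3/4}\le m_1^{1/4}(\sqrt3\lambda r)^{3/4}\le\tfrac14m_1+\tfrac{3\sqrt3}4\lambda r.$$
Since $X$ is centered, $m_1/2=\E X_+\le\E(U\one_G)+\E(|X|\one_{G^c})$. Thus
$$m_1\le4\E(U\one_G)+3\sqrt3\lambda r.$$
Now c) follows from $m_2\le\sqrt3\lambda m_1$. Part b) follows from $U'\le U+X_-$ on $G$ and $\E X_-=m_1/2$.
\end{proof}

Three textbook inequalities are also used. By Hoeffding's inequality, an average of $b$ independent variables with values in an interval of length $\ell$ deviates from its mean by at least $t$ in a given direction with probability at most $e^{-2bt^2/\ell^2}$. By the Paley--Zygmund inequality, $\Pb(U\ge\E U/2)\ge(\E U)^2/(4\E U^2)$ for $U\ge0$. By Ville's inequality, a nonnegative supermartingale ever exceeds $t$ times its initial value with probability at most $1/t$.

\section{Upper Bounds: AS-BOX method}\label{sec3}

\subsection{The Algorithm}

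The following is \cite[Algorithm 2]{asbox} in our notation. The maps $P$ and $I$ are taken at $x=x_k$.

\medskip
\noindent{\bf Algorithm 1: AS-BOX}
\begin{itemize}
\item[\bf S0] Take $x_0\in S$, $1\le N_0\le N$, $\beta,c,c_1\in(0,1)$, $C>0$, and $\varepsilon_k>0$ with $\sum_k\varepsilon_k\le\bar\varepsilon<\infty$. Repeat S1--S5 for $k=0,1,\dots$
\item[\bf S1] If $N_k<N$, draw a sample $\N_k$ of size $N_k$. Otherwise let $f_{\N_k}=f$.
\item[\bf S2] Let $p_k=P(\nabla f_{\N_k}(x_k))$ and $\bar x_k=x_k+t_kp_k$, where $t_k$ is the largest of $1,\beta,\beta^2,\dots$ with
\begin{equation}\label{ls}
f_{\N_k}(x_k+t_kp_k)\le f_{\N_k}(x_k)+c_1t_k\nabla f_{\N_k}(x_k)^Tp_k+\varepsilon_k.
\end{equation}
\item[\bf S3] If $N_k=N$, let $A_k$ and $B_k$ be the sure event. Otherwise draw an independent sample $\D_k$ of size $D_k$, put $s_k=P(\nabla f_{\D_k}(x_k))$, and let
\begin{align*}
A_k&=\{f_{\D_k}(\bar x_k)\le f_{\D_k}(x_k)-c\|s_k\|^2+C\varepsilon_k\},\\
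B_k&=A_k\cap\{I(\nabla f_{\D_k}(x_k))=I(\nabla f_{\N_k}(x_k))\}.
\end{align*}
\item[\bf S4] Keep $N_{k+1}=N_k$ on $B_k$. Otherwise pick $N_k<N_{k+1}\le N$.
\item[\bf S5] Accept $x_{k+1}=\bar x_k$ on $A_k$. Otherwise put $x_{k+1}=x_k$.
\end{itemize}

All iterates are feasible. Iteration $k$ is a mini-batch (MB) iteration if $N_k<N$, and a full sample (FS) iteration otherwise. Let $\F_k$ be the history before $\N_k$ is drawn. The sizes $N_k$ and $D_k\le N-1$ are $\F_k$-measurable and may otherwise be chosen by any rule. Each $x_k$ takes finitely many values, so integrability is never an issue. We put
$$\rho_k:=\Pb(B_k^c\mid\F_k)=\Pb(N_{k+1}>N_k\mid\F_k).$$
The growth rule enters the analysis only through two constants $M$ and $H$ such that, on every run,
\begin{equation}\label{MH}
\sum_k\one_{B_k^c}\le M,\qquad\sum_k\frac{\one_{B_k^c}}{N_k}\le H.
\end{equation}
Each sample size is left at most once, so $M=N-N_0$ and $H=1+\ln(N/N_0)$ are always valid. If the size is at least doubled (up to the cap $N$), one can take $M=\lceil\log_2(N/N_0)\rceil$ and $H=2/N_0$.

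\subsection{Convergence analysis}

The basic assumption is Assumption A1 of \cite{asbox}.

\begin{assA}
The gradients $\nabla f_i$ are $L$-Lipschitz and $f_i\ge f_{low}$ on $\mathbb{R}^n$ for all $i$.
\end{assA}

Under Assumption A, Lemma \ref{proj} a) shows that every step size not exceeding $2(1-c_1)/L$ satisfies \eqref{ls}. Hence, as in \cite[Lemma 3.2]{asbox},
$$t_k\ge t_{min}:=\min\{1,2\beta(1-c_1)/L\}.$$
We write $\mu:=c_1t_{min}$ and $\bar C:=\max\{1,C\}$. The dissimilarity of the components near $x_k$ is the finite number
$$\sigma_k:=\max\Big\{\|\nabla f_i(y)-\nabla f(y)\|\ \Big|\ i\le N,\ y\in S,\ \|y-x_k\|\le\max_j\|\nabla f_j(x_k)\|\Big\}.$$
The admissible $y$ include the segments from $x_k$ to $x_k+p_k$ and to $x_k+d(x_k)$.

In the next three lemmas we fix an MB iteration, condition on $\F_k$ and drop the index $k$, also from $\sigma_k$. We write $b=N_k$, $D=D_k$, $\hs=\sigma/\sqrt D$ and $d=d(x)$. The gradients of $f,f_\N,f_\D$ at $x$ are $g,g_\N,g_\D$. Furthermore,
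\begin{gather*}
\delta=f(\bar x)-f(x),\qquad\gamma=-g^Td,\qquad e=g-g_\N,\qquad Z=e^T(p-d),\\
r=\Pb(B^c\mid\N),\qquad v=\E(\|s\|^2\one_B\mid\N),\qquad V=\E v,\qquad W=\E Z.
\end{gather*}
Thus $\E r=\rho$. Lemma \ref{proj}, with part b) applied in both orders, yields
\begin{equation}\label{basic}
\gamma\ge\|d\|^2,\qquad\|p-d\|^2\le Z\le\|e\|^2,\qquad g_\N^T(p-d)\le p^T(d-p)\le\gamma/4.
\end{equation}

The first lemma describes the decrease certified by the additional sample. It does not need Assumption A.

\begin{lemma}\label{test}
For every outcome of $\N$,
$$\E(\delta\one_A\mid\N)\le-\frac c6v-\frac c{72}(1-r)\|d\|^2+C\varepsilon+\hs r\,(4\|d\|+3\|p-d\|).$$
\end{lemma}

\begin{proof}
We condition on $\N$ throughout. Put $a=\Pb(A\mid\N)\ge1-r$ and $m=\delta-C\varepsilon$. Lemma \ref{mean} applies to $X=f_\D(\bar x)-f_\D(x)-\delta$ with $\lambda=\hs\|p\|$. On $A$ we have $X\le m_--(m_++c\|s\|^2)$, so part b) gives
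$$am_++cv\le3am_-+3\hs r\|p\|.$$
Considering $m\ge0$ and $m<0$ separately, we obtain in both cases
\begin{equation}\label{t1}
\E(\delta\one_A\mid\N)=a\delta\le-\frac c3v+C\varepsilon+3\hs r\|p\|.
\end{equation}

Next we compare $v$ with $\|d\|^2$. Let $J$ be the set of coordinates that are free for $g_\N$ or satisfy $|d_j|>|p_j|$, and suppose that $B$ occurs. For $j\notin J$ we have $|d_j|\le|p_j|=|s_j|$, so $\|d_J\|^2\ge\|d\|^2-\|s\|\|d\|$. For free $j$ we have $[g_\D]_j=-s_j$. For the remaining $j\in J$, the number $p_j$ is an endpoint of an interval containing $0$ and $d_j$. Thus $|d_j|>|p_j|$ forces $d_j>0$ if $I_j=1$ and $d_j<0$ if $I_j=3$, and \eqref{pattern} gives $[g_\D]_jd_j\ge0$. Consequently $-g_\D^Td_J\le\|s\|\|d\|$. Since $g^Td_J\le-\|d_J\|^2$, on $B$ we have
$$(g-g_\D)^Td_J\le2\|s\|\|d\|-\|d\|^2\le2\|s\|^2-\tfrac12\|d\|^2.$$
Lemma \ref{mean} b) with $\lambda=\hs\|d\|$ now gives
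$$(1-r)\|d\|^2\le12v+6\hs r\|d\|.$$
Applying this to one half of the term $cv/3$ in \eqref{t1} and using $\|p\|\le\|d\|+\|p-d\|$ proves the claim.
\end{proof}

The second lemma describes the decrease provided by the line search. Let $\omega(\theta)$ be the standard deviation of $\nabla f_i(x+\theta d)^Td$ for one random index $i$, and let $\omega=\max_{0\le\theta\le1}\omega(\theta)$. The idea of comparing the sampled step with the exact step through the smoothness of $f-f_\N$ comes from \cite[Lemma 3]{slam2}. Here it is important to keep the errors in terms of $W$ and $\omega$, which can be much smaller than the variance of the gradient suggests.

\begin{lemma}\label{armijo}
Suppose that Assumption A holds, and let $K_1=1+2L+4L^2/\mu$.
\begin{itemize}
\item[a)] If $\|p-d\|>\|d\|$, then $\delta\le(1+2L)Z\le-\|d\|^2+(2+2L)Z$.
\item[b)] If $\omega^2\le\chi\gamma$ for some $\chi\ge0$, then
$$\E(\delta\one_A)\le-\frac\mu4\Pb(A)\|d\|^2+\varepsilon+\frac{4\chi}{\mu b}+K_1W.$$
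\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{basic}, $g^Tp=-\gamma+Z+g_\N^T(p-d)\le Z$. Hence $\delta\le Z+L\|p\|^2/2$. Under the hypothesis of a) we have $\|p\|^2\le4Z$ and $\|d\|^2\le Z$, which proves a).

For b), let $R(y)=(f-f_\N)(x+y)-(f-f_\N)(x)$. Its gradient is $2L$-Lipschitz and $\nabla R(0)=e$. By \eqref{basic}, $g_\N^Tp\le-\frac34\gamma+|e^Td|$. Since also $g_\N^Tp\le0$, condition \eqref{ls} gives
$$\delta\le\mu g_\N^Tp+\varepsilon+R(tp)\le-\tfrac34\mu\gamma+|e^Td|+\varepsilon+R(tp).$$
Integrating $\nabla R$ from $td$ to $tp$ we get
$$R(tp)-R(td)\le Z+2L(\|d\|+\|p-d\|)\|p-d\|\le\tfrac14\mu\gamma+K_1Z.$$
Whatever the value of $t\le 1$, we have $R(td)\le\int_0^1|\nabla R(\theta d)^Td|\,d\theta$. Therefore
$$\delta\le-\tfrac12\mu\gamma+\varepsilon+Y+K_1Z,\qquad Y:=|e^Td|+\int_0^1|\nabla R(\theta d)^Td|\,d\theta.$$
Each $\nabla R(\theta d)^Td$ is centered with variance $\omega(\theta)^2/b$, so $\E Y^2\le4\chi\gamma/b$. It follows that
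$$\E(Y\one_A)\le2\sqrt{\Pb(A)\chi\gamma/b}\le\frac\mu4\Pb(A)\gamma+\frac{4\chi}{\mu b}.$$
Multiplying the bound on $\delta$ by $\one_A$ and taking expectations proves b).
\end{proof}

The third lemma uses the comparison of patterns to bound $W$ and $\omega$.

\begin{lemma}\label{var}
Suppose that Assumption A holds. Then
\begin{itemize}
\item[a)] $W\le\sigma^2/b$ and $\omega^2\le\sigma^2\gamma$;
\item[b)] $W\le(4DV+32\sigma^2\rho)/b$;
\item[c)] $\omega^2\le4\big(4DV+42\sigma^2\rho+14\sqrt D\,\sigma\|d\|+L^2\|d\|^2\big)\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Part a) follows from \eqref{basic} and $\omega\le\sigma\|d\|$.

Some outcome of $\N$ has $r\le\rho$. Let $I^*$ be the pattern of its gradient, $F$ the set of free coordinates of $I^*$, and $\Omega=\{I(g_\D)=I^*\}$. Since $\D$ is independent of $\N$,
\begin{equation}\label{dom}
\Pb(\Omega^c)\le\rho,\qquad\Pb(I(g_\N)\ne I^*)\le\Pb((\Omega\cap B)^c)\le2\rho.
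\end{equation}
Take an independent copy of the pair $(\N,\D)$, marked by primes. We apply Lemma \ref{mean} a) to $X=(g_\D-g_{\D'})_F$ with $\lambda=2\hs$ and $G=\Omega\cap B\cap\Omega'\cap B'$. Here $\Pb(G^c)\le4\rho$, and $X=(s'-s)_F$ on $G$, so $\E(\|X\|^2\one_G)\le4V$. Hence
\begin{equation}\label{VF}
V_F:=\E\|(g_\D-g)_F\|^2=\tfrac12\E\|X\|^2\le4V+24\hs^2\rho.
\end{equation}

By Lemma \ref{proj} a), the coordinates in $F$ contribute at most $\E\|e_F\|^2=DV_F/b$ to $W$. For the others we use the replace-one argument of stability theory \cite{be}. Let $i_1$ be the first index of $\N$, and let $\tilde p$ be the direction obtained when $i_1$ is redrawn independently. Since $\E e=0$, the indices are exchangeable, and $\tilde p$ is independent of $i_1$,
$$\E\big(e_{F^c}^T(p-d)\big)=\E\big((g-\nabla f_{i_1}(x))^T(p-\tilde p)_{F^c}\big).$$
We always have $\|p-\tilde p\|\le2\sigma/b$. Moreover, $(p-\tilde p)_{F^c}=0$ when both samples have pattern $I^*$, and by \eqref{dom} this fails with probability at most $4\rho$. So this contribution is at most $8\sigma^2\rho/b$. Together with \eqref{VF} this proves b).

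By \eqref{pattern}, the set $F^c$ splits into two deterministic sets $J_+$ and $J_-$ such that $\pm g_\D^Td_{J_\pm}\ge0$ on $\Omega$. Since $g_jd_j\le0$ for every $j$, we have $|g^Td_{J_\pm}|\le\gamma$. Hence $\mp(g_\D-g)^Td_{J_\pm}\le\gamma$ on $\Omega$, and Lemma \ref{mean} c) gives
$$\mathrm{Var}(g_\D^Td_{J_\pm})\le7\hs\|d\|\gamma+9\hs^2\|d\|^2\rho.$$
Also $\mathrm{Var}(g_\D^Td_F)\le V_F\|d\|^2$. Finally, $\omega(0)^2=D\,\mathrm{Var}(g_\D^Td)$ and $\omega\le\omega(0)+L\|d\|^2$. Therefore
$$\omega^2\le4\big(DV_F\|d\|^2+14D\hs\|d\|\gamma+18\sigma^2\rho\|d\|^2+L^2\|d\|^4\big),$$
and c) follows from \eqref{VF} and $\|d\|^2\le\gamma$.
\end{proof}

We can now prove the key inequality. The descent inequality in \cite[Theorem 4.1]{asbox} holds only after a random index. The following one holds from the first iteration.

\begin{theorem}\label{key}
Suppose that Assumption A holds, and let $\kappa=\min\{c/288,\mu/4\}$. There is a constant $K$, depending only on $L,\beta,c,c_1$, such that for all $k\ge0$
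\begin{equation}\label{keyineq}
\E\big(f(x_{k+1})+\kappa\one_{A_k}\|d(x_k)\|^2\mid\F_k\big)\le f(x_k)+\bar C\varepsilon_k+K\,\frac{\sigma_k^2\rho_k}{N_k}.
\end{equation}
\end{theorem}

\begin{proof}
In an FS iteration, \eqref{ls} gives $f(x_{k+1})\le f(x_k)-\mu\|d(x_k)\|^2+\varepsilon_k$, which suffices. In an MB iteration, $f(x_{k+1})-f(x_k)=\delta\one_A$. We put $\Theta=7000/c^2$ and distinguish four cases.

\emph{Case 1: $\rho>1/2$.} Apply Lemma \ref{armijo} b) with the bounds of Lemma \ref{var} a), and use $\sigma^2/b\le2\sigma^2\rho/b$.

\emph{Case 2: $\rho\le1/2$ and $V\ge\Theta\hs^2\rho$.} We average Lemma \ref{test} over $\N$. Since $\E r^2\le\rho$ and $\E\|p-d\|^2\le W$,
$$\E(\delta\one_A)\le-\frac c6V-\frac c{144}\|d\|^2+C\varepsilon+4\hs\rho\|d\|+3\hs\sqrt{\rho W}.$$
Lemma \ref{var} b) gives $W\le5DV/b$. By Young's inequality,
\begin{align*}
4\hs\rho\|d\|&\le\frac c{288}\|d\|^2+\frac{1152}c\hs^2\rho^2\le\frac c{288}\|d\|^2+\frac c{12}V,\\
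3\hs\sqrt{\rho W}&\le3\sqrt{5V\sigma^2\rho/b}\le\frac c{12}V+\frac{135}c\,\frac{\sigma^2\rho}b.
\end{align*}
Adding these estimates yields \eqref{keyineq}.

In the remaining cases $\rho\le1/2$ and $V<\Theta\hs^2\rho$, so Lemma \ref{var} b) gives
\begin{equation}\label{Wsmall}
W\le(4\Theta+32)\,\sigma^2\rho/b.
\end{equation}

\emph{Case 3: in addition, $\|d\|\ge\Theta\hs\rho$.} We use Lemma \ref{test} if $\|p-d\|\le\|d\|$, and Lemma \ref{armijo} a) otherwise. Either way,
$$\E(\delta\one_A\mid\N)\le-\frac c{72}(1-r)\|d\|^2+C\varepsilon+7\hs r\|d\|+(2+2L)Z.$$
Averaging, and using $7\hs\rho\|d\|\le7\|d\|^2/\Theta\le c\|d\|^2/288$ and \eqref{Wsmall}, yields \eqref{keyineq}.

\emph{Case 4: in addition, $\|d\|<\Theta\hs\rho$.} By Lemma \ref{var} c), we may take
$$\chi=4(18\Theta+42+L^2\Theta^2)\,\sigma^2\rho$$
in Lemma \ref{armijo} b). Together with \eqref{Wsmall} this yields \eqref{keyineq}.
\end{proof}

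To sum \eqref{keyineq} we use a condition on the problem data.

\begin{assB}
There is $\sigma<\infty$ such that $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $x\in S$ and all $i$.
\end{assB}

From now on $\sigma$ denotes this constant. Assumption B is automatic if $S$ is bounded, as it is in all experiments of \cite{asbox}. It also holds on any box for losses with bounded gradients, such as the logistic loss, plus a common smooth regularizer. Our main result is the following.

\begin{theorem}\label{main}
Suppose that Assumptions A and B hold and that $f(x_0)-\inf_Sf\le\Delta$. Then, for every $\nu>0$,
$$\E(T_\nu)\le\E\,\big|\{k\mid\|d(x_k)\|\ge\nu\}\big|\le M+\frac{\Delta+\bar C\bar\varepsilon+K\sigma^2H}{\kappa\,\nu^2},$$
with $M,H$ as in \eqref{MH} and $\kappa,K$ as in Theorem \ref{key}.
\end{theorem}

\begin{proof}
We have $\sigma_k\le\sigma$ and $\sum_k\E(\rho_k/N_k)=\E\sum_k\one_{B_k^c}/N_k\le H$. Taking expectations in \eqref{keyineq} and summing gives
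$$\kappa\,\E\sum_{k=0}^\infty\one_{A_k}\|d(x_k)\|^2\le\Delta+\bar C\bar\varepsilon+K\sigma^2H.$$
Every rejection increases the sample size, so at most $M$ candidates are rejected. Therefore
\begin{equation}\label{count}
T_\nu\le\big|\{k\mid\|d(x_k)\|\ge\nu\}\big|\le M+\nu^{-2}\sum_{k=0}^\infty\one_{A_k}\|d(x_k)\|^2,
\end{equation}
and the claim follows.
\end{proof}

{\bf Remark 1.} The theorem bounds the number of all iterations with $\|d(x_k)\|\ge\nu$, including those after $T_\nu$, whether or not the full sample is reached. The constant $K$ is bounded by a polynomial in $L$, $1/c$ and $1/\mu$. It is large and we have not tried to optimize it. The proof uses that $\N_k$ is drawn according to the weights, as step S1 prescribes.

\medskip
On an unbounded box, Assumption B need not follow from the hypotheses of \cite{asbox}. The order $\nu^{-2}$ survives under Assumption A alone, with high probability and with a much larger constant.

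\begin{theorem}\label{whp}
Suppose that Assumption A holds, and let $\alpha=8KL(1+L)^2/w_{min}$ and $\vartheta\in(0,1)$. With probability at least $1-\vartheta$, for all $\nu>0$,
$$T_\nu\le M+\frac{f(x_0)-f_{low}+\bar C\bar\varepsilon}{\kappa\,\nu^2}\left(\frac{2e^H}\vartheta\right)^{1+2\alpha}.$$
Moreover, $\sum_k\|d(x_k)\|^2<\infty$ a.s.
\end{theorem}

\begin{proof}
Assumption A implies $\|\nabla f_i\|^2\le2L(f_i-f_{low})\le2L(f-f_{low})/w_{min}$ and $\sigma_k\le2(1+L)\max_i\|\nabla f_i(x_k)\|$. Thus $K\sigma_k^2\le\alpha(f(x_k)-f_{low})$. Define
$$\Psi_k=f(x_k)-f_{low}+\kappa\sum_{j<k}\one_{A_j}\|d(x_j)\|^2+\bar C\sum_{j\ge k}\varepsilon_j,\qquad\Lambda_k=\sum_{j<k}\frac{\rho_j}{N_j}.$$
By \eqref{keyineq}, $\E(\Psi_{k+1}\mid\F_k)\le(1+\alpha\rho_k/N_k)\Psi_k$, so $e^{-\alpha\Lambda_k}\Psi_k$ is a nonnegative supermartingale. So is $\exp(\Lambda_k/2-\sum_{j<k}\one_{B_j^c}/N_j)$, because
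$$\E\big(e^{-\one_{B_k^c}/N_k}\mid\F_k\big)=1-\rho_k(1-e^{-1/N_k})\le e^{-\rho_k/(2N_k)}.$$
By Ville's inequality and \eqref{MH}, with probability at least $1-\vartheta$ we have $\Psi_k\le2\Psi_0e^{\alpha\Lambda_k}/\vartheta$ and $e^{\Lambda_k/2}\le2e^H/\vartheta$ for all $k$. Then $\sup_k\Psi_k\le\Psi_0(2e^H/\vartheta)^{1+2\alpha}$, and \eqref{count} gives the bound. The last claim follows by letting $\vartheta\to0$, since there are finitely many rejections.
\end{proof}

We close the section by removing the assumptions from \cite[Theorems 4.2 and 4.4]{asbox}. The proof combines the observation of \cite[Lemma 4.3]{ipas} with the classical Armijo argument \cite{bertsekas}. Convergence without Lipschitz gradients was shown for a different additional sampling method in \cite{proxsam}.

\begin{theorem}\label{as}
Suppose only that the $f_i$ are continuously differentiable. Then a.s.\ all accumulation points of $\{x_k\}$ are stationary for \eqref{problem}. If $f$ is strongly convex, then $x_k$ converges a.s.\ to the solution.
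\end{theorem}

\begin{proof}
Let $r_k=\Pb(B_k^c\mid\F_k,\N_k)$. Then $\E\sum_kr_k\le M$, and each $r_k$ is either zero or at least $w_{min}^{N-1}$. So a.s.\ $r_k=0$ for all large $k$. Fix such a run. By Lemma \ref{test} and \eqref{ls}, for all large $k$,
$$f(x_{k+1})\le f(x_k)-a_k\|d(x_k)\|^2+\bar C\varepsilon_k,$$
where $a_k=c/72$ if the full sample is never reached, and $a_k=c_1t_k$ otherwise. Hence $f(x_k)+\bar C\sum_{j\ge k}\varepsilon_j$ is eventually nonincreasing.

If $x_k\to x^*$ along a subsequence, this monotone sequence has a finite limit, and so $a_k\|d(x_k)\|^2\to0$. Suppose that $d(x^*)\ne0$. Then the full sample is reached and $t_k\to0$ along the subsequence, so $t_k/\beta$ eventually violates \eqref{ls}. The mean value theorem gives, in the limit, $(1-c_1)\nabla f(x^*)^Td(x^*)\ge0$. This contradicts Lemma \ref{proj} a).

If $f$ is strongly convex, the iterates are bounded because $f(x_k)$ is bounded above. Their only possible accumulation point is the solution.
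\end{proof}

\section{Lower Bound: Worst-case problems}\label{sec4}

In this section $D_k=1$ and $\{\varepsilon_k\}$ is nonincreasing, as in the experiments of \cite{asbox}. The sample size starts at $b_0$ and, at each increase, moves to the next term of an arbitrary schedule
$$1\le b_0<b_1<\dots<b_M=N.$$
Thus \eqref{MH} holds with $H=\sum_{m<M}1/b_m$.

\begin{theorem}\label{lower}
There is $\eta>0$, depending only on $\beta,c,c_1,C$, with the following property. Let $N\ge3$, let the schedule be arbitrary, and let
$$0<\nu\le\eta\sigma,\qquad\sigma^2+\bar\varepsilon\le\eta\Delta.$$
Then there are a problem \eqref{problem} with equal weights on a bounded box in $\mathbb{R}^2$ and a point $x_0$ such that Assumption A holds with $L=35$, Assumption B holds with $\sigma$, $f(x_0)-\inf_Sf\le\Delta$, and
$$\E(T_\nu)\ge\eta\left(M+\frac{\Delta+\sigma^2H}{\nu^2}\right).$$
\end{theorem}

Two problems are used. In the first, the candidates are rejected until the full sample is reached. In the second, sampling noise carries the iterates up a staircase, and the height gained must then be lost along a direction of slope $\nu$.

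\subsection{The Construction}

We first fix the constants. Let
$$q_b=\max\{3^{-b},\,1-2e^{-bc^2/2048}\},\qquad q_*=\prod_{b\ge1}q_b>0.$$
Choose an integer $\tau\ge360$ with $\sum_{j\ge1}e^{-\tau j/64800}\le q_*/2$. Put $a=\sigma/4$ and $k_0=\lceil\Delta/(4\nu^2)\rceil$. Since $\varepsilon_k\le\bar\varepsilon/(k+1)$, a sufficiently small $\eta$ ensures that
\begin{equation}\label{small}
16\nu^2\le ca^2,\qquad\nu^2(k_0+\tau)+4a^2\le\Delta/2,\qquad C\varepsilon_k\le\nu^2\ \text{ for }k\ge k_0.
\end{equation}

Write $x=(y,z)$, $x_k=(y_k,z_k)$ and $\bar x_k=(\bar y_k,\bar z_k)$, and start from $x_0=(0,z_0)$. Both problems have the form
\begin{equation}\label{form}
f_i(y,z)=-\nu y+h_i(z)+\psi\big(\nu y-h(z)-\Delta/2\big),\qquad h=\frac1N\sum_{i=1}^Nh_i.
\end{equation}
Here $\psi(0)=0$ and $\psi'(t)=\min\{t_+/a^2,1\}$. The functions $h_i$ will satisfy $h_i(z_0)=0$ and $|h_i'|\le2a$, and each $h_i'$ will be $15$-Lipschitz.

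Since $\psi(t)\ge t-a^2/2$, we have $f\ge-(\Delta+a^2)/2\ge-\Delta$, while $f(x_0)=0$. Next, $\|\nabla f_i-\nabla f\|=|h_i'-h'|\le\sigma$. The gradient
$$\nabla f_i=(-\nu,h_i')+\psi'(\nu y-h-\Delta/2)\,(\nu,-h')$$
has norm at most $5a$ and Lipschitz constant at most $15+15+(\nu^2+4a^2)/a^2\le35$.

The arguments below involve the iterates only up to a deterministic index. We take $S=[-R,R]^2$ with $R$ so large that no projection is active up to that index. Outside $[-R,R]$ we replace each $h_i'$ by a function that goes linearly to zero over an interval of length $a$ and then stays zero. This preserves all the bounds above and makes $f_i=f+h_i-h$ bounded below. Hence Assumptions A and B hold.

On the set $Q=\{(y,z)\mid\nu y-h(z)\le\Delta/2\}$ we have $\nabla f_i=(-\nu,h_i')$. Moreover, $-\nu\le\partial_yf_i\le0$ everywhere. Therefore
\begin{equation}\label{Q}
\bar y_k\le y_k+\nu\le\nu(k+1),\qquad\text{and}\qquad x_k\in Q\ \Rightarrow\ \|d(x_k)\|\ge\nu.
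\end{equation}
In an MB iteration, let $i_k$ be the single index in $\D_k$. If $k\ge k_0$ and $x_k\in Q$, then \eqref{small}, \eqref{Q} and $\psi\ge0$ show that the candidate is rejected whenever
\begin{equation}\label{rej}
h_{i_k}(\bar z_k)-h_{i_k}(z_k)\ge2\nu^2-c\,h_{i_k}'(z_k)^2.
\end{equation}
By \eqref{small}, a sufficient condition for \eqref{rej} is
\begin{equation}\label{rej2}
|h_{i_k}'(z_k)|\ge a/2\qquad\text{and}\qquad h_{i_k}(\bar z_k)-h_{i_k}(z_k)\ge-ca^2/8.
\end{equation}
In both problems the components carry labels $\xi_i\in[-1,1]$ with sum zero, and $\bar\xi_k$ denotes the average label in $\N_k$.

\subsection{Complexity analysis}

\begin{lemma}\label{first}
Some problem of the form \eqref{form} has $\E(T_\nu)\ge\max\{\Delta/(2\nu^2),\,q_*M\}$.
\end{lemma}

\begin{proof}
Give $\lfloor N/2\rfloor$ components the label $1$, and the others the label $-\lfloor N/2\rfloor/\lceil N/2\rceil$. Let $z_0=0$ and $h_i(z)=a\xi_iz$. Then $h=0$, so $x_k\in Q$ for all $k\le\Delta/(2\nu^2)$. This proves the first bound and shows that $x_{k_0}\in Q$.

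Consider an MB iteration $k\ge k_0$ with $x_k\in Q$. Since $|\xi_i|\ge1/2$, condition \eqref{rej2} holds if $\xi_{i_k}\bar\xi_k\le c/8$. This event has conditional probability at least $1/3$, because each sign of $\xi_{i_k}$ does. Combined with Hoeffding's inequality for $\bar\xi_k$, this shows that its conditional probability is at least $q_{N_k}$. Each rejection increases $N_k$. Hence, with probability at least $q_*$, all MB candidates from iteration $k_0$ on are rejected. Iterations $0,\dots,M-1$ are always MB iterations, so in that case $x_k\in Q$ for all $k\le M$.
\end{proof}

For the second problem, let $t_{min}$ correspond to $L=35$ and put
$$\lambda=\min\Big\{\frac c{64},\frac{t_{min}}9\Big\},\qquad\Gamma=\frac{32\tau}c,\qquad\ell_j=\frac{\lambda a}{\sqrt{b_{\tau j-1}}}\quad(1\le j\le M/\tau).$$
The numbers $\ell_j$ decrease. Let $J\ge0$ be the number of indices $j$ with $\ell_j^2\ge\Gamma\nu^2$. For $0\le j\le J$ define
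$$\zeta_j=\sum_{i=1}^j\ell_i,\qquad\Sigma_j=\frac14\sum_{i=1}^j\ell_i^2\ \ge\ \tau j\nu^2.$$

\begin{lemma}\label{second}
If $J\ge1$, some problem of the form \eqref{form} has $\E(T_\nu)\ge q_*\Sigma_J/(2\nu^2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the functions.} Give each of the labels $1$ and $-1$ to $\lfloor N/3\rfloor$ components, and the label $0$ to the rest. The fraction $\theta$ of nonzero labels lies in $[2/5,2/3]$. For $z\ge0$ let
$$h'(z)=\mathrm{dist}\big(z,\{\zeta_0,\dots,\zeta_{J-1}\}\cup[\zeta_J,\infty)\big).$$
Thus $h$ is nondecreasing on $[0,\infty)$ and $h(\zeta_j)=h(0)+\Sigma_j$. Let $\varphi$ interpolate the values $\varphi(\zeta_{j-1})=\ell_j/4$, $1\le j\le J$, linearly, and let it be constant beyond $\zeta_{J-1}$. It is $\frac14$-Lipschitz and satisfies $c\varphi^2\ge2\nu^2$. For $z\ge0$ put
$$h_i'=-\varphi\quad\text{if }\xi_i=0,\qquad h_i'=a\xi_i+\frac{h'+(1-\theta)\varphi}\theta\quad\text{if }\xi_i\ne0.$$
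These functions have average $h'$. On $[\zeta_{j-1},\infty)$ we have $h'\le\ell_j/2$ and $\varphi\le\ell_j/4$, so
\begin{equation}\label{close}
|h_i'(z)-a\xi_i|\le2\ell_j\le ca/32\qquad\text{for }z\ge\zeta_{j-1},\ 1\le j\le J.
\end{equation}
For $z\le-a/4$ put $h_i'(z)=-(z+2a)_+$, and interpolate linearly on $[-a/4,0]$. Then $|h_i'|\le2a$ and $h_i'$ is $15$-Lipschitz. Finally, let $z_0=-2a+2^{1-k_0}a$. Note that $h\ge-4a^2$ on $[z_0,0]$.

\emph{Step 2: the first $k_0$ iterations.} These iterations only let $\varepsilon_k$ become small. We claim that
$$x_k=(\nu k,\,-2a+2^{k+1-k_0}a),\qquad N_k=b_0\qquad(0\le k\le k_0).$$
These points lie in $Q$ by \eqref{small}. For $k<k_0$ all $f_i$ have the same gradient at $x_k$, and a unit step leads to the next point. Moreover, $h_i(z_{k+1})-h_i(z_k)\le-h_i'(z_k)^2$. For $k<k_0-1$ this follows from concavity. For $k=k_0-1$ it follows from $\int_{-a}^0h_i'\le-\frac{33}{32}a^2+\frac1{32}a^2=-a^2$. Thus every $f_i$ decreases by at least $\|\nabla f_i(x_k)\|^2$, so $t_k=1$ and $B_k$ occurs. This proves the claim. In particular, $z_{k_0}=0$.

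\emph{Step 3: one MB iteration.} Call an MB iteration $k\ge k_0$ \emph{favorable} if $\xi_{i_k}=0$ and $\bar\xi_k\le-1/(3\sqrt{N_k})$. The following hold in any MB iteration $k\ge k_0$ with $x_k\in Q$ and $z_k\ge0$.
\begin{itemize}
\item[(i)] If $\xi_{i_k}\ne0$ and $|\bar\xi_k|\le c/32$, the candidate is rejected. Indeed, \eqref{close} gives $|\bar z_k-z_k|\le ca/16$ and $|h'_{i_k}(z_k)|\ge a/2$, so \eqref{rej2} holds.
\item[(ii)] If $\xi_{i_k}=0$ and $\bar z_k\le z_k$, the candidate is rejected. Indeed, $h_{i_k}$ is nonincreasing on $\mathbb{R}$ and $c\varphi^2\ge2\nu^2$, so \eqref{rej} holds.
\item[(iii)] Suppose that $k$ is favorable, $z_k\ge\zeta_{j-1}$ and $N_k\le b_{\tau j-1}$ for some $1\le j\le J$. Then $\bar z_k\ge\zeta_j$, and the candidate is accepted provided that $\bar x_k\in Q$.
\end{itemize}
To see (iii), note that \eqref{close} gives
$$\bar z_k-z_k\ge t_{min}\ell_j\Big(\frac1{3\lambda}-2\Big)\ge\ell_j\ge4\varphi(z_k).$$
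As $\varphi$ is positive and $\frac14$-Lipschitz, for $\bar x_k\in Q$ we obtain
$$f_{i_k}(x_k)-f_{i_k}(\bar x_k)\ge\int_{z_k}^{\bar z_k}\varphi\ge2\varphi(z_k)^2\ge\nu^2+\varphi(z_k)^2=\|s_k\|^2.$$

\emph{Step 4: an event of constant probability.} For each $m<M$, consider the first iteration $k\ge k_0$, if there is one, with $N_k=b_m$ and $\xi_{i_k}\ne0$. Let $G_1$ be the event that $|\bar\xi_k|\le c/32$ in all these iterations. By independence we may reveal $i_k$ before $\N_k$. At such an iteration the inequality then has conditional probability at least $q_{b_m}$, by Hoeffding's inequality and because all sampled labels vanish with probability at least $3^{-b_m}$. These iterations occur in increasing order of $m$, so $\Pb(G_1)\ge q_*$.

Let $G_2$ be the event that, for every $1\le j\le J$, at least $j$ of the iterations $k_0,\dots,k_0+\tau j-1$ are favorable. All these iterations have $N_k\le b_{\tau j-1}<N$. Given $\F_k$, the variable $\sqrt{N_k}\,\bar\xi_k$ is symmetric with second moment $\theta$. Its fourth moment is at most $3\theta$ by Lemma \ref{mean} a). By the Paley--Zygmund inequality, it is at most $-1/3$ with probability at least $\theta/24\ge1/60$. Hence each of these iterations is favorable with conditional probability at least $1/180$. Comparison with a binomial variable and Hoeffding's inequality give
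$$\Pb(G_2^c)\le\sum_{j\ge1}e^{-\tau j/64800}\le q_*/2.$$
Therefore $\Pb(G_1\cap G_2)\ge q_*/2$.

\emph{Step 5: the run on $G_1\cap G_2$.} Let $k_1=k_0+\lfloor\Sigma_J/\nu^2\rfloor$. Let $j(k)$ be the minimum of $J$ and the number of favorable iterations before $k$. For $k_0\le k\le k_1$ we have
$$\nu^2(k+1-k_0)\le\Sigma_{j(k)}+\tau\nu^2.$$
If $j(k)=J$, this follows from the choice of $k_1$. Otherwise $G_2$ gives $k+1-k_0\le\tau(j(k)+1)$, and we use $\Sigma_j\ge\tau j\nu^2$. Together with $h(0)\ge-4a^2$ and \eqref{small}, this shows that
\begin{equation}\label{inQ}
y\le\nu(k+1),\quad z\ge\zeta_{j(k)}\qquad\Rightarrow\qquad(y,z)\in Q.
\end{equation}

We prove by induction on $k\in[k_0,k_1]$ that $z_k\ge\zeta_{j(k)}$, and that every MB iteration in $[k_0,k)$ with a nonzero test label ended in rejection. This holds for $k=k_0$. Suppose that it holds for some $k<k_1$. Then $x_k\in Q$ by \eqref{Q} and \eqref{inQ}.

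If $k$ is an FS iteration, then $j(k+1)=j(k)$, and $z_{k+1}\ge z_k-h'(z_k)\ge\zeta_{j(k)}$ by the definition of $h'$.

If $k$ is an MB iteration with $\xi_{i_k}\ne0$, it is the first such iteration with its sample size, since all earlier ones increased the size. By $G_1$ and (i), its candidate is rejected.

If $k$ is an MB iteration with $\xi_{i_k}=0$, then $z_{k+1}\ge z_k$ by (ii). This suffices unless $j:=j(k+1)=j(k)+1$. In that case $k$ is the $j$-th favorable iteration, so $G_2$ gives $k\le k_0+\tau j-1$, and hence $N_k\le b_{\tau j-1}$. By (iii) and \eqref{inQ}, $z_{k+1}=\bar z_k\ge\zeta_j$. This completes the induction.

Thus $x_k\in Q$ for all $k\le k_1$, and $T_\nu>k_1\ge\Sigma_J/\nu^2$ on $G_1\cap G_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Grouping the indices $m<M$ according to $\lfloor(m+1)/\tau\rfloor$ gives
$$H\le\tau+\tau\sum_{1\le j\le M/\tau}\frac1{b_{\tau j-1}}.$$
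Since $\ell_j^2<\Gamma\nu^2$ for $j>J$, and $a^2\le\Delta$, it follows that
$$\frac{\sigma^2H}{16\nu^2}=\frac{a^2H}{\nu^2}\le\tau\frac\Delta{\nu^2}+\frac\tau{\lambda^2}\left(\frac{4\Sigma_J}{\nu^2}+\Gamma M\right).$$
This also holds when $J=0$. Hence $M+(\Delta+\sigma^2H)/\nu^2$ is at most a constant, depending only on $\beta,c,c_1$, times $\max\{M,\Delta/\nu^2,\Sigma_J/\nu^2\}$. We take the problem of Lemma \ref{second} if the last term is the largest, and the problem of Lemma \ref{first} otherwise. Decreasing $\eta$ if necessary completes the proof.
\end{proof}

{\bf Remark 2.} In the setting of Theorem \ref{lower}, Theorems \ref{main} and \ref{lower} determine the worst case of $\E(T_\nu)$ up to a constant factor. With $N_0=1$, its order is
$$N+\frac{\Delta+\sigma^2\ln N}{\nu^2}\ \text{ for unit increases},\qquad\ln N+\frac\Delta{\nu^2}\ \text{ for doubling}.$$

\section{Conclusions}\label{sec5}

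The expected iteration complexity of AS-BOX has been determined up to a constant factor for problems with bounded gradient dissimilarity, a class that contains all smooth problems on bounded boxes. The bound needs no hypothesis about the run, covers runs that never reach the full sample, and depends on the growth rule only through $M$ and $H$. With doubling, the method matches the iteration bound of the deterministic projected gradient method up to a constant factor and additive terms of order $\ln N$ and $\sigma^2/(N_0\nu^2)$. Almost sure stationarity holds for all continuously differentiable components.

Two questions remain open. The lower bound is proved for $D_k=1$, and larger additional samples might reduce the term $\sigma^2H$. The upper bound uses the coordinate structure of the box, and it would be useful to find a test that gives \eqref{keyineq} on general convex sets.

\end{document}
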